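# A Short Proof of Any-Time Regret for Optimistic Control of Linear Quadratic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abbaszadeh Chekan and Langbort proposed an optimistic algorithm, ARSLO$^+(\bar\rho)$, for linear quadratic control with unknown dynamics. Their main theorem is an any-time $\mathcal O(\sqrt t)$ regret bound that needs no prior bound on the Riccati solution $P_*$. We give a short proof of this bound for every $\bar\rho$, with their tuning. It rests on two facts. Every value matrix the algorithm computes is within a constant factor of $P_*$, and excitation follows from one Gaussian integral. The exponent of $\|P_*\|$ drops from $6$ to $4.5$, and the state bound no longer depends on $\bar\rho$. One step of the algorithm must be restated, because its two semidefinite programs are not dual to each other and the printed primal does not satisfy the theorem. We define the gain by the Riccati equation and the design condition that the original analysis uses.

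## 1 Introduction

In the Linear Quadratic Regulator (LQR) problem, a state $x_t\in\mathbb R^n$ is driven by an input $u_t\in\mathbb R^m$ and Gaussian noise:
$$x_{t+1}=A_*x_t+B_*u_t+\omega_{t+1}.\tag{1}$$
Each step costs $c(z_t)=x_t^\top Qx_t+u_t^\top Ru_t$, where $z_t=(x_t,u_t)$. For a known plant, the best policy is a linear feedback $K_*$ obtained from the solution $P_*$ of the Discrete Algebraic Riccati Equation (DARE). Let $J_*$ be its average cost. A learner who does not know the plant is judged by the regret
$$\mathcal R(t)=\sum_{s=1}^t\big(c(z_s)-J_*\big).\tag{2}$$

### 1.1 Contributions and Informal Statements of Results

The main theorem of Abbaszadeh Chekan and Langbort (2024, Section 4.2), hereafter ACL, concerns a family of algorithms indexed by $\bar\rho\in[0,8)$. It asserts that, with probability at least $1-6\delta$,
$$\mathcal R(t)\le\mathcal O\Big(\sqrt{\max\big\{\beta_*^2\|P_*\|^{9-\bar\rho/2},\ \|P_*\|^{11+\bar\rho/2}\big\}\,n^2(n+m)^3\,t\log^4\tfrac t\delta}\Big).\tag{3}$$
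Here $\beta_*=(\|P_*\|+\|P_*\|^{(6-\bar\rho)/2})^{(6-\bar\rho)/4}$ for $\bar\rho<6$, and $\beta_*=2$ otherwise. The best choice, $\bar\rho=2$, puts $\|P_*\|^{12}$ under the root. A companion algorithm, ARSLO, has $\|P_*\|^{16}$.

#### 1.1.1 Contributions

ACL bound $P_*-P_t$ additively, where $P_t$ is the computed value matrix. The price of a policy switch then depends on $\|P_*\|$ and $\bar\rho$, and each algorithm needs its own stability proof. We simplify the argument in three places.

- We compare multiplicatively: $\frac23P_*\preceq P_t\preceq1.1P_*$. A switch costs at most a factor $2$, which the doubling of a determinant pays for. Sequential stability and a tuned dwell time are not needed.
- One Gaussian integral replaces the small-ball estimate, Azuma's inequality and the covering argument in the excitation bound.
- We apply the Bellman inequality at the input actually played. The perturbation then creates no cross terms, and the regret contains a single martingale.

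No lemma of ACL is used.

#### 1.1.2 Informal statements of the main results

**(1) Regret.** Bound (3) holds for all $t$ at once. The maximum improves to $\max\{\beta_*^2\|P_*\|^4,\|P_*\|^{7+\bar\rho}\}$, and $\log^4$ improves to $\log^3$.

**(2) State norm.** The state bound that ACL state for ARSLO holds for every $\bar\rho$.

**(3) The restated step.** These results concern the algorithm with its gain defined by (6)–(7) below, which caps the exploration bonus at the level that ACL's design condition allows. This is ACL's gain whenever the properties their proof assigns to it hold. Remark 2 explains the difference, and Appendix F shows that the printed step cannot be kept.

### 1.2 Related Works

The first $\sqrt T$ regret bound for optimistic LQR, with determinant-triggered updates, is due to Abbasi-Yadkori and Szepesvári (2011). Cohen et al. (2019) made optimism efficient through a relaxed semidefinite program (SDP), and Abeille and Lazaric (2020) did so through a Lagrangian relaxation. From Cohen et al. we take the form of the perturbation bound and the use of the optimistic value matrix as a potential.

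Apart from ACL, the closest work is Bartos et al. (2026). They also solve a Riccati equation with a bonus subtracted from the cost, with a fallback when the bonus is too large. Their theorem gives $\tilde{\mathcal O}(\sqrt T)$ regret without input noise. It uses stability constants of a prior parameter set and does not state the explicit dependence in (3). Certainty-equivalence methods (Simchowitz and Foster, 2020; Jedra and Proutiere, 2022) have better dimension dependence, but they are different algorithms.

Our switching estimate is an average dwell-time argument in the sense of Hespanha and Morse (1999), a viewpoint ACL also take. Our excitation lemma combines a one-sided Gaussian inequality, as in Ziemann (2022), with the method of mixtures (de la Peña et al., 2009). Averaging over directions in place of a net appears in Oliveira (2013), Mourtada (2019) and Tu et al. (2022).

Section 2 gives the setting, Section 3 the algorithm and its guarantees, and Section 4 the warm-up. The proofs are in the appendices.

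## 2 Problem Statement and Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\|z\|_M^2=z^\top Mz$, and $M\bullet N=\operatorname{tr}(M^\top N)$. Fix $\delta\in(0,1/6)$ and put
$$d=n+m,\qquad L_t=\log(2nt/\delta)>2.$$
The symbol $\lesssim$ hides factors depending only on $\|x_1\|$ and on the constants $\vartheta,\alpha_1,c_0$ below. As in ACL, $\mathcal O$ in a regret bound also omits additive terms that are polynomial in the problem parameters and in $\log(t/\delta)$. We display such terms in Theorem 4.

### 2.1 Problem Statement

Let $\Theta_*=(A_*,B_*)^\top$, so that $x_{t+1}=\Theta_*^\top z_t+\omega_{t+1}$.

**Assumption 1.** The $\omega_t$ are independent $\mathcal N(0,\sigma_\omega^2I)$ vectors. This is the noise model of ACL's introduction and proofs.

**Assumption 2.** A stabilizing gain $K_0$ is known. So are positive constants such that $\alpha_0I\preceq Q,R\preceq\alpha_1I$, $\vartheta\ge\max\{1,\|\Theta_*\|\}$ and $\bar\vartheta\ge\max\{1,\|B_*\|\}$.

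The algorithm is invariant under rescaling of $z$ and of the cost, so we take $\sigma_\omega=\alpha_0=1$. Put
$$p=\|P_*\|\ge1,\qquad\kappa_*=\sqrt{2p},\qquad\gamma_*=1/(4p).$$
Then $c(z)\ge\|z\|^2$ and $J_*=\operatorname{tr}P_*\le np$.

**Definition 1** (see Cohen et al., 2019). A gain $K$ is *$(\kappa,\gamma)$-strongly stabilizing* if $\|K\|\le\kappa$ and some $H\succ0$ satisfies $\|H\|\|H^{-1}\|\le\kappa$ and $\|H^{-1}(A_*+B_*K)H\|\le1-\gamma$.

### 2.2 Preliminaries

**Confidence Ellipsoid Construction.** Given $\lambda>0$ and $\Theta_0$ with $\|\Theta_0-\Theta_*\|_F\le\epsilon_0$, let
$$\begin{gathered}V_t=\lambda I+\sum_{s<t}z_sz_s^\top,\qquad\hat\Theta_t=V_t^{-1}\Big(\lambda\Theta_0+\sum_{s<t}z_sx_{s+1}^\top\Big),\\ r_t=\Big(\sqrt{2n\log\big(n\det(V_t/\lambda)/\delta\big)}+\sqrt\lambda\,\epsilon_0\Big)^2.\end{gathered}\tag{4}$$
Apply the self-normalized bound of Abbasi-Yadkori et al. (2011, Theorem 1) to each noise coordinate. With probability at least $1-\delta$, for all $t$,
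$$\Big\|V_t^{-1/2}\sum_{s<t}z_s\omega_{s+1}^\top\Big\|_F^2\le2n\log\big(n\det(V_t/\lambda)^{1/2}/\delta\big).$$
On this event the triangle inequality gives
$$\|V_t^{1/2}(\hat\Theta_t-\Theta_*)\|_F^2\le r_t\quad\text{for all }t.\tag{5}$$

**Control Design.** We use standard LQR theory (Lancaster and Rodman, 1995). For a stabilizable plant and a positive definite stage cost, the DARE has a unique solution $P\succeq0$. The least total cost from $x$ in the noiseless plant is $\|x\|_P^2$, and a stabilizing linear gain attains it.

Given $(\hat\Theta,V,r)$ with $\hat\Theta$ stabilizable, put $\mu=r+\vartheta\sqrt{r\|V\|}$. Define $P\succeq0$ and $b$ by
$$\|x\|_P^2=\min_u\big\{c(z)-b\|z\|_{V^{-1}}^2+\|\hat\Theta^\top z\|_P^2\big\},\qquad z=(x,u),\tag{6}$$
$$b=\min\big\{\mu\|P\|,\ \lambda_{\min}(V)/4\big\},\tag{7}$$
and let $u=Kx$ be the minimizer in (6).

For $0\le b\le\lambda_{\min}(V)/4$, the stage cost in (6) is at least $\frac34\|z\|^2$. Hence (6) has a unique solution $P(b)\succeq\frac34I$. As an optimal cost, it is continuous and nonincreasing in $b$. So (7) has exactly one solution, which bisection finds with one DARE per step.

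**Remark 2** (relation to the printed step). ACL take $P$ from a relaxed dual SDP and $K$ from a relaxed primal SDP. With $b=\mu\|P\|$, their analysis relies on three properties:

1. $\|x\|_P^2$ is at most the expression in braces in (6), for every $u$.
2. Equality holds at $u=Kx$.
3. $bV^{-1}\preceq I/4$. This is the weakest form of their design condition.

A pair with these properties solves (6)–(7), so it is our pair. We adopt (6)–(7) as the definition because their derivations of the last two properties have gaps.

Property 2 is complementary slackness. However, the dual of their primal contains $\operatorname{tr}P$ where their dual has $\|P\|$ (Appendix F).

Property 3 is derived by treating the random sequence $g_t$ in (8) as nonincreasing, which is not shown. The cap in (7) enforces the property directly. We do not prove that the cap is never reached, and our theorems hold whether or not it is. Remark 10 shows that it is not reached when $g_t$ behaves as ACL assume.

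## 3 The ARSLO$^+(\bar\rho)$ Algorithm

**Algorithm 1.** The inputs are $\Theta_0$, $\bar\kappa\ge1$, $\bar\rho\in[0,8]$ and $\beta\ge1$. For $t=1,2,\dots$:

1. Compute (4) with $\epsilon_0=\sqrt{2nd/\lambda}$.
2. If $t=1$ or $\det V_t>(1+\beta)\det V_\tau$, *update*: set $\tau=t$ and compute $(P_t,K_t)$ from $(\hat\Theta_t,V_t,r_t)$ by (6)–(7). Otherwise keep the previous pair.
3. Play $u_t=K_tx_t+\eta_t$, where $\eta_t=\Gamma_t^{1/2}\xi_t$, the vector $\xi_t$ is a fresh standard Gaussian, $\kappa_t^2=2\|P_t\|$, and
$$\Gamma_t=g_t\big(K_tK_t^\top+\|P_t\|I\big),\qquad g_t=\frac{c_0\,\kappa_t^{\bar\rho+2}\,\vartheta\sqrt{r_t\|V_t\|}}{t+\bar c}.\tag{8}$$

If $\hat\Theta_t$ is not stabilizable at an update, use the pair $(I,K_0)$. This never happens on the event we analyze. In ACL's notation, $g_t=\bar p_t/\sqrt{t+\bar c}$, computed from the data available before $u_t$ is chosen.

Let $\chi=\|x_1\|/\log(1/\delta)+\sqrt{20n}$ and $k=\max\{1,10^{-4}d/n\}$. We allow any constants satisfying
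$$\begin{gathered}c_0\ge640,\qquad a\ge64c_0\,\bar\vartheta^2\vartheta\,\bar\kappa^{\bar\rho+6}\chi\sqrt{nd},\\ \bar c=a^2\big(2\log(4a^2n/\delta)+1\big)^2,\qquad k\bar c/80\le\lambda\le d\,\bar c\log(1/\delta).\end{gathered}\tag{9}$$

The printed constants of ARSLO$^+(\bar\rho)$ satisfy (9) for all $n$, $m$ and $\bar\rho$. They have $c_0=640$, $a\ge128c_0\bar\vartheta^2\vartheta\bar\kappa^{\bar\rho+8}\chi\sqrt{nd}$ and $\lambda=d\bar c\log(1/\delta)/80$.

ARSLO is the case $\bar\rho=8$, $\beta=1$, $c_0=5120$, $\lambda=\bar c/80$. It satisfies (9) as printed when $d\le10^4n$. For larger $d$ we need its $\lambda$ multiplied by $k$.

The warm-up of Section 4 supplies inputs with
$$\|\Theta_0-\Theta_*\|_F\le\sqrt{2nd/\lambda}\qquad\text{and}\qquad\bar\kappa\ge\kappa_*.\tag{10}$$

### 3.1 Stability Analysis

**Theorem 3.** Assume (9) and (10). With probability at least $1-3\delta$, for all $t$, the gain $K_t$ is $(\kappa_*,\gamma_*)$-strongly stabilizing,
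$$\|x_t\|\le\kappa_*(1-\gamma_*)^{t-1}\|x_1\|+\frac{\sqrt2\,\kappa_*}{\gamma_*}\max_{s<t}\|B_*\eta_s+\omega_{s+1}\|,\tag{11}$$
and $\|z_t\|\le Z_t:=10p^2\chi dL_t$.

ACL's bound for ARSLO$^+(\bar\rho)$ has $2(1+2\kappa_*^{3-\bar\rho/2})$ in place of $\sqrt2$ in (11).

### 3.2 Regret Bound Analysis

**Theorem 4.** Assume (9) and (10), and put $F_t=(\beta p^{3/2}+p^{3+\bar\rho/2})\sqrt{nd^3L_t^3}$. With probability at least $1-4\delta$, for all $t$,
$$\mathcal R(t)\lesssim\sqrt{\max\{\beta^2p^4,\ p^{7+\bar\rho}\}\,n^2d^3\,t\,L_t^3}\;+\;F_tL_t\big(\sqrt\lambda+F_tL_t\big).\tag{12}$$

The second term is polylogarithmic in $t$, like the terms ACL omit from (3). The exponent of $\|P_*\|$ in the first term compares as follows.

| Tuning | ACL | Theorem 4 |
|---|---|---|
| ARSLO | 8 | 7.5 |
| ARSLO$^+(2)$ | 6 | 4.5 |
| $\bar\rho=0$, $\beta=1$ | not covered | 3.5 |

## 4 Warm-up Phase

We keep ACL's warm-up. It plays $K_0x_t$ plus isotropic Gaussian noise of fixed variance. It runs the estimator (4) with center $0$, regularizer $\vartheta^{-2}$ and prior radius $\sqrt n\,\vartheta$, obtaining $\hat\Theta^w,V^w,r^w$. Put $\epsilon_w^2=r^w/\lambda_{\min}(V^w)$.

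Whenever $\hat\Theta^w$ is stabilizable, it applies the control design to $(\hat\Theta^w,I,\epsilon_w^2)$ and sets
$$\kappa_w^2=2\|P\|,\qquad\bar\kappa^2=\kappa_w^2+4\kappa_w^{6-\bar\rho}.$$
(ARSLO uses $\bar\kappa^2=\kappa_w^2+\frac12\kappa_w^{-2}$.) It then computes $\lambda$ from $\bar\kappa$ and the current state by the tuning of Section 3. If $\epsilon_w\le\sqrt{2nd/\lambda}$, it stops and returns $\Theta_0=\hat\Theta^w$.

**Proposition 5.** With probability at least $1-\delta$, the warm-up stops, its output satisfies (10), and $\kappa_w^2\le1.1\kappa_*^2$.

**Corollary 6** (the main theorem of ACL). Let $\bar\rho\in[0,8)$. Run the warm-up and then Algorithm 1 with ACL's constants, including $\beta=2(\kappa_w^2+\kappa_w^{6-\bar\rho})^{(6-\bar\rho)/4}$ for $\bar\rho<6$ and $\beta=2$ otherwise. With probability at least $1-5\delta$, the regret of Algorithm 1 satisfies (3) for all $t$.

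*Proof.* Condition on the warm-up and apply Theorem 4. By Proposition 5, $\beta\lesssim\beta_*$ and $\lambda$ is polynomially bounded in the problem parameters. For $\bar\rho\le8$ we have $4\le9-\bar\rho/2$ and $7+\bar\rho\le11+\bar\rho/2$. Finally, $L_t\le2\log(t/\delta)$ for $t\ge n$, and the range $t<n$ contributes only an additive term. ∎

## 5 Discussion and Conclusion

In ACL's analysis, lowering $\bar\rho$ reduces the input noise but calls for a longer dwell time and gives a larger state bound. This trade-off comes from comparing value matrices additively. With the multiplicative comparison, determinant doubling suffices for every $\bar\rho$, and the best regret bound is at $\bar\rho=0$. We have not revisited ACL's sequential-stability statement or their bound on the warm-up cost, since the main theorem needs neither.

## Appendix A. Helpful Lemmas

**Lemma 7** (control design). Suppose $\|V^{1/2}(\hat\Theta-\Theta_*)\|^2\le r$ and $\phi:=\vartheta\sqrt{r/\lambda_{\min}(V)}\le1$.

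(a) If $\hat\Theta$ is stabilizable, then for all $z=(x,u)$,
$$c(z)+\|\Theta_*^\top z\|_P^2\le\|x\|_P^2+4\mu\|P\|\,\|z\|_{V^{-1}}^2+(\alpha_1+4\vartheta^2\|P\|)\|u-Kx\|^2.\tag{13}$$
If also $\theta:=b/\lambda_{\min}(V)+3\phi\|P\|<1$, then $(1-\theta)P_*\preceq P$ and
$$(1-\theta)c(z)+\|\Theta_*^\top z\|_P^2\le\|x\|_P^2\qquad\text{for }z=(x,Kx).\tag{14}$$

(b) If $120p^2\phi\le1$, then $\hat\Theta$ is stabilizable, $\theta\le1/3$, and
$$\tfrac23P_*\preceq P\preceq(1+\epsilon)P_*,\qquad\epsilon:=9\vartheta^2p^2r/b\le0.1.$$

*Proof.* Since $r\le\lambda_{\min}(V)$, we have $\vartheta\sqrt{r\|V\|}\le\mu\le3\vartheta\sqrt{r\|V\|}$. We use nothing else about $\mu$, so the variant $r+2\vartheta\sqrt{r\|V\|}$ in ACL's appendices is covered too.

Let $\Delta=\hat\Theta-\Theta_*$. Then $\|\Delta^\top z\|\le\sqrt r\|z\|_{V^{-1}}\le\vartheta\|z\|$. Factoring a difference of squares gives, for every $H\succeq0$,
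$$\Big|\|\hat\Theta^\top z\|_H^2-\|\Theta_*^\top z\|_H^2\Big|\le3\vartheta\sqrt r\,\|H\|\,\|z\|\,\|z\|_{V^{-1}}.\tag{15}$$
The right side is at most $3\mu\|H\|\|z\|_{V^{-1}}^2$. It is also at most $3\phi\|H\|\|z\|^2$.

(a) The expression in braces in (6) is quadratic in $u$, with minimum $\|x\|_P^2$ at $u=Kx$. Its quadratic part is at most $(\alpha_1+4\vartheta^2\|P\|)I$, because $\|\hat\Theta\|\le2\vartheta$. The first consequence of (15), with $b\le\mu\|P\|$, now gives (13). The second gives (14).

Sum (14) along the noiseless true plant under $K$. The total cost from $x$ is at most $\|x\|_P^2/(1-\theta)$, and it is at least $\|x\|_{P_*}^2$.

(b) For $z=(x,K_*x)$, the true DARE and (15) give
$$\|\hat\Theta^\top z\|_{P_*}^2\le\|x\|_{P_*}^2-c(z)+3\vartheta p\sqrt r\,\|z\|\,\|z\|_{V^{-1}}.\tag{16}$$
Since $3\phi p<1$, the gain $K_*$ stabilizes $\hat\Theta$. From $P\succeq\frac34I$ and $\mu\ge\phi\lambda_{\min}(V)$ we get $b\ge\frac34\phi\lambda_{\min}(V)$. Hence $\epsilon\le12p^2\phi\le0.1$.

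Multiply (16) by $1+\epsilon$. The last term becomes at most $2\sqrt{\epsilon b}\,\|z\|\|z\|_{V^{-1}}\le\epsilon c(z)+b\|z\|_{V^{-1}}^2$. Therefore
$$c(z)-b\|z\|_{V^{-1}}^2+(1+\epsilon)\|\hat\Theta^\top z\|_{P_*}^2\le(1+\epsilon)\|x\|_{P_*}^2.$$
Summing along the estimated plant shows that $K_*$ costs at most $(1+\epsilon)\|x\|_{P_*}^2$ in problem (6). So $P\preceq(1+\epsilon)P_*$. Finally $\theta\le\frac14+3.3p\phi\le\frac13$, and (a) gives the lower bound. ∎

The next lemma records how large the constants in (9) are.

**Lemma 8.** Under (9) and (10), for all $t$,
$$t+\bar c\ge a^2L_t\qquad\text{and}\qquad\max\{\lambda,\sqrt t\}\ge100\,\vartheta^2p^2Z_t^2.$$

*Proof.* Let $D=\log(4a^2n/\delta)$, so that $\bar c\ge4a^2D^2$. The first claim follows from $L_t\le D+t/a^2$.

For the second, write $\max\{\lambda,\sqrt t\}=ka^2y^2$ with $y>0$. Then $y^2\ge D^2/20$. Also $t\le a^8y^4$, because $k\le a^2$. So $L_t\le4D+4\log y\le22y$. By (9) and (10), $a^2\ge10^{11}\vartheta^2p^6\chi^2nd$, and $kn\ge10^{-4}d$. Hence $ka^2y^2\ge10^4\vartheta^2p^6\chi^2d^2L_t^2$. ∎

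## Appendix B. Lower Bound on the Minimum Eigenvalue of the Covariance Matrix

**Lemma 9.** Let $y_s\in\mathbb R^j$ be adapted to a filtration $(\mathcal G_s)$, and let $\nu_s\ge0$ be $\mathcal G_{s-1}$-measurable. Suppose that, whenever $\nu_s>0$, the law of $y_s$ given $\mathcal G_{s-1}$ is Gaussian with covariance at least $\nu_sI$. Put $U_t=\lambda I+\sum_{s<t}y_sy_s^\top$. With probability at least $1-\delta'$, for all $t$,
$$\sum_{s<t}\log(1+\nu_s)\le2\lambda_{\min}(U_t)+\log\det(U_t/\lambda)+\log(2/\delta'^2).$$

*Proof.* A real Gaussian $X$ with any mean satisfies $\mathbb Ee^{-X^2/2}\le(1+\operatorname{Var}X)^{-1/2}$. Apply this to $q^\top y_s$ for each $q$ with $\|q\|\ge1$, and integrate over $q$. It follows that
$$N_t=\prod_{s<t}(1+\nu_s)^{1/2}\Big(\frac\lambda{2\pi}\Big)^{j/2}\int_{\|q\|\ge1}e^{-q^\top U_tq/2}\,dq$$
is a nonnegative supermartingale with $N_1\le1$. By Ville's maximal inequality, $\sup_tN_t\le1/\delta'$ with probability at least $1-\delta'$.

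The factor after the product equals $\det(U_t/\lambda)^{-1/2}\,\mathbb P(\|q\|\ge1)$, where $q\sim\mathcal N(0,U_t^{-1})$. Let $\ell=\lambda_{\min}(U_t)$ and keep only the component of $q$ with the largest variance:
$$\mathbb P(\|q\|\ge1)\ge\sqrt{\tfrac2\pi}\int_0^\infty e^{-(\sqrt\ell+h)^2/2}\,dh\ge\sqrt{\tfrac2\pi}\int_0^\infty e^{-\ell-h^2}\,dh=\frac{e^{-\ell}}{\sqrt2}.$$
Taking logarithms finishes the proof. ∎

## Appendix C. Stability Analysis

### C.1 The good event

Let $\mathcal G_s=\sigma(z_1,\dots,z_s)$. Put $\nu_s=0$ at update times and $\nu_s=\frac12\min\{1,g_s\}$ otherwise. Let $\mathcal E$ be the event that (5) holds and, for all $t$,
$$\|\xi_t\|^2+\|\omega_{t+1}\|^2\le5dL_t,\tag{17}$$
$$\sum_{s<t}\log(1+\nu_s)\le2\lambda_{\min}(V_t)+\log\det(V_t/\lambda)+3L_t,\tag{18}$$
$$t+\bar c\le100\|V_t\|.\tag{19}$$
We show that these fail with probability at most $\delta$, $\delta/2$ and $\delta/2$, so that $\mathbb P(\mathcal E)\ge1-3\delta$.

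For (17), a standard Gaussian $G\in\mathbb R^d$ has $\mathbb Ee^{\|G\|^2/4}=2^{d/2}$. So failure at time $t$ has probability at most $e^{-2L_t}\le\delta/(2t^2)$.

For (18), $\mathcal G_{s-1}$ determines $V_s$, and hence whether $s$ is an update time. If it is not, then $\mathcal G_{s-1}$ also determines $K_s$ and $\Gamma_s$, so $z_s$ is conditionally Gaussian. Its variance in direction $(v,y)$ is
$$\|v+K_s^\top y\|^2+g_s\big(\|K_s^\top y\|^2+\|P_s\|\|y\|^2\big)\ge\nu_s\big(\|v\|^2+\|y\|^2\big).$$
Apply Lemma 9 with $\delta'=\delta/2$.

For (19), apply Lemma 9 with $\delta'=\delta/2$ to the first coordinate of $x_s$, which has conditional variance $1$ for $s\ge2$. With $v=(V_t)_{11}\ge\lambda\ge6L_1$, it gives
$$(t-2)\log2\le2v+\log(v/\lambda)+3L_1\le3v.$$
Thus $t\le5v$, while $\bar c\le80v$ by (9).

### C.2 Proof of Theorem 3

On $\mathcal E$ we prove by induction on $t$ that
$$\lambda_{\min}(V_t)\ge p\sqrt{ndt}\qquad\text{and}\qquad\|z_t\|\le Z_t.\tag{20}$$
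Assume (20) at all earlier times.

**Step 1: consequences of the hypothesis.** Let $s\le t$. We have $\|V_s\|\le\lambda+sZ_s^2$. Lemma 8 and (9) give $Z_1^2\le\lambda\le\bar cZ_1^2$. So $\|V_s\|/\lambda\le1+sL_s^2\le e^{2L_s}$, and
$$\|V_s\|\le(s+\bar c)Z_s^2,\qquad\log\det(V_s/\lambda)\le2dL_s,\qquad2nd\le r_s\le16ndL_s.\tag{21}$$
The determinant at least doubles between updates, so there are at most $4dL_s$ updates up to time $s$.

Whenever the first half of (20) holds at $s$, Lemma 8 gives $\lambda_{\min}(V_s)\ge100\vartheta^2p^2Z_s^2$. Then
$$\frac{\vartheta^2r_s}{\lambda_{\min}(V_s)}\le\frac{16n}{10^4p^6\chi^2dL_s}\le\frac1{(120p^2)^2}.$$
Hence Lemma 7(b) applies to every update before $t$. Moreover $\|z_s\|_{V_s^{-1}}^2\le0.1/p$ for $s<t$.

**Step 2: excitation.** The first half of (20) is trivial unless $p\sqrt{ndt}>\lambda$. In that case $t\ge\bar c$, since $\lambda\ge\bar c/80$ and $\bar c\ge10^{11}p^2nd$. Then $2t\ge a^2L_t$, so at least $t-1-4dL_t\ge t/2$ of the times $s<t$ are not updates.

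At these times $\kappa_s^{\bar\rho+2}\ge p$. So (19) and (21) give $g_s\ge64p\sqrt{nd/t}$, and this lower bound is at most $1$. Using $\log(1+\nu_s)\ge\nu_s/2$ in (18), and then Lemma 8,
$$8p\sqrt{ndt}\le2\lambda_{\min}(V_t)+(2d+3)L_t\le2\lambda_{\min}(V_t)+p\sqrt{ndt}.$$
This proves the first half of (20). By Step 1, Lemma 7(b) now also applies to an update at time $t$.

**Step 3: switching.** Let $\Phi_{t,s}=(A_*+B_*K_{t-1})\cdots(A_*+B_*K_s)$. By (14) and $\|P_j\|\le1.1p$, the $j$th factor multiplies $\|\cdot\|_{P_j}^2$ by at most $1-0.6/p$. An update multiplies it by at most $2$, because every $P_j$ lies between $\frac23P_*$ and $1.1P_*$. If there are $N$ updates in $(s,t]$, then
$$2^{N-1}\le\frac{\det V_t}{\det V_s}=\prod_{j=s}^{t-1}\big(1+\|z_j\|_{V_j^{-1}}^2\big)\le(1+0.1/p)^{t-s}.$$
For $s=1$, which is itself an update time, the left side can be taken to be $2^N$.

Now $(1-0.6/p)(1+0.1/p)\le(1-\gamma_*)^2$. Also, (14) gives $\|(x,K_tx)\|^2\le\frac32\|x\|_{P_t}^2$. Together these yield
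$$\|(\Phi_{t,s}y,\ K_t\Phi_{t,s}y)\|\le\sqrt2\,\kappa_*(1-\gamma_*)^{t-s}\|y\|,$$
without the factor $\sqrt2$ when $s=1$. Apply this to
$$x_t=\Phi_{t,1}x_1+\sum_{s<t}\Phi_{t,s+1}(B_*\eta_s+\omega_{s+1}).$$
We obtain (11), even with $\|(x_t,K_tx_t)\|$ on the left.

**Step 4: closing the induction.** For $s\le t$ we have $\|K_s\|^2\le1.65p$, $\|P_s\|\le1.1p$ and $\kappa_s^{\bar\rho+2}\le1.1^5\kappa_*^{\bar\rho+2}$. Hence
$$\|\Gamma_s\|\le3c_0\,\kappa_*^{\bar\rho+4}\,\vartheta\sqrt{r_s\|V_s\|}\big/(s+\bar c).\tag{22}$$
By (21) and Lemma 8, $\sqrt{r_s\|V_s\|}/(s+\bar c)\le4\sqrt{nd}\,Z_s/a$. So (9) and (10) give $\bar\vartheta^2\|\Gamma_s\|\le pdL_s$.

By (17), both $\|\eta_s\|$ and $\|B_*\eta_s+\omega_{s+1}\|$ are then at most $3\sqrt p\,dL_t$. Since $\|x_1\|\le\chi L_t$ and $\chi\ge4$, Step 3 gives
$$\|z_t\|\le\sqrt{2p}\,\chi L_t+(8p^{3/2}+1)\cdot3\sqrt p\,dL_t\le Z_t.$$
This completes the induction.

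For strong stability, take $H=P_t^{-1/2}$ in Definition 1. Use the one-step contraction of Step 3, together with $\frac34I\preceq P_t\preceq1.1pI$ and $\|K_t\|^2\le1.65p$. ∎

**Remark 10.** Suppose that at an update time $t$ we have $g_t\le1$ and $g_s\ge g_t$ for all $s<t$, as in ACL's excitation argument. On $\mathcal E$, each non-update time contributes at least $0.4g_t$ to (18), so $0.4g_tt\le3\lambda_{\min}(V_t)$. Adding $g_t\bar c\le80\lambda$ gives
$$1280\|P_t\|\vartheta\sqrt{r_t\|V_t\|}\le g_t(t+\bar c)\le88\lambda_{\min}(V_t).$$
Thus $\mu_t\|P_t\|<\lambda_{\min}(V_t)/4$, and the cap in (7) is not reached.

## Appendix D. Regret Bound Analysis

### D.1 Regret decomposition

Work on $\mathcal E$. Let $\tau=\tau(s)$ be the last update time up to $s$, and let $b_\tau,\mu_\tau,\epsilon_\tau$ be the quantities of Lemma 7 at that update. Put
$$M_s=\|x_{s+1}\|_{P_s}^2-\|\Theta_*^\top z_s\|_{P_s}^2-\operatorname{tr}P_s.$$
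Apply (13) at $z_s$ and use $\operatorname{tr}P_s\le(1+\epsilon_\tau)J_*$:
$$\begin{aligned}c(z_s)-J_*\le{}&\big(\|x_s\|_{P_s}^2-\|x_{s+1}\|_{P_s}^2\big)+M_s+\epsilon_\tau J_*\\&+5p\mu_\tau\|z_s\|_{V_\tau^{-1}}^2+(\alpha_1+5\vartheta^2p)\|\eta_s\|^2.\end{aligned}$$
Let $R_1,\dots,R_5$ be the sums of these five terms over $s\le t$.

### D.2 Proof of Theorem 4

We need two observations. First, $V_s\preceq(1+\beta)V_\tau$, because the eigenvalues of $V_\tau^{-1}V_s$ are at least $1$ and have product at most $1+\beta$.

Second, the regret itself controls $V_s$. Let $\bar{\mathcal R}=\max_{0\le s\le t}\mathcal R(s)\ge0$. Since $\|z\|^2\le c(z)$, we have $\|V_s\|\le\lambda+nps+\bar{\mathcal R}$ for $s\le t$. Therefore
$$\sqrt{\|V_t\|}+\sum_{s\le t}\frac{\sqrt{\|V_s\|}}s\lesssim S:=\sqrt{npt}+L_t\sqrt{\lambda+\bar{\mathcal R}}.\tag{23}$$

**Bounding $R_1$.** The sum telescopes between updates, so $R_1\le4dL_t\cdot1.1pZ_t^2\lesssim F_t^2$.

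**Bounding $R_2$.** Fix $t$. Let $I_s$ be the indicator that $\|P_s\|\le2p$ and $\|z_s\|\le Z_t$. It is $\mathcal G_s$-measurable and equals $1$ on $\mathcal E$ for $s\le t$. With $y=P_s\Theta_*^\top z_s$,
$$M_s=2y^\top\omega_{s+1}+\|\omega_{s+1}\|_{P_s}^2-\operatorname{tr}P_s.$$
Put $v=5\vartheta pZ_t$. When $I_s=1$ and $0<h\le1/(8p)$, Gaussian integration gives
$$\begin{aligned}\log\mathbb E[e^{hM_s}\mid\mathcal G_s]&=-\tfrac12\log\det(I-2hP_s)-h\operatorname{tr}P_s+2h^2y^\top(I-2hP_s)^{-1}y\\&\le2h^2\|P_s\|_F^2+4h^2\|y\|^2\le h^2v^2.\end{aligned}$$
Take $h=\sqrt{L_t/t}/v$. By Markov's inequality, $\sum_{s\le t}I_sM_s\le3v\sqrt{tL_t}$ except with probability at most $e^{-2L_t}\le\delta/(2t^2)$. So, outside one more event of probability at most $\delta$, we have $R_2\lesssim F_t\sqrt t$ for all $t$.

**Bounding $R_3$.** By (19) and (21), $\mu_\tau\|P_\tau\|\gtrsim p\sqrt{nds/(1+\beta)}$. By (20), $\lambda_{\min}(V_\tau)\ge p\sqrt{nds}/(1+\beta)$. Hence $b_\tau\gtrsim p\sqrt{nds}/\beta$ and $\epsilon_\tau\lesssim\beta pL_t\sqrt{nd/s}$. It follows that
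$$R_3\lesssim\beta p^2nL_t\sqrt{ndt}\le F_t\sqrt{npt}.$$

**Bounding $R_4$.** Since $\|z_s\|_{V_s^{-1}}^2\le1$,
$$\sum_{s\le t}\|z_s\|_{V_\tau^{-1}}^2\le2(1+\beta)\sum_{s\le t}\log\big(1+\|z_s\|_{V_s^{-1}}^2\big)=2(1+\beta)\log\det(V_{t+1}/\lambda)\lesssim\beta dL_t.$$
By (21) and (23), $\mu_\tau\lesssim\sqrt{ndL_t}\,S$. So $R_4\lesssim F_tS$.

**Bounding $R_5$.** By (17), (21), (22) and (23),
$$R_5\lesssim p\,dL_t\sum_{s\le t}\|\Gamma_s\|\lesssim p^{3+\bar\rho/2}\,dL_t\sqrt{ndL_t}\,S\le F_tS.$$

All five bounds are nondecreasing in $t$, so their sum also bounds $\bar{\mathcal R}$:
$$\bar{\mathcal R}\lesssim F_t\sqrt{npt}+F_tL_t\sqrt\lambda+F_tL_t\sqrt{\bar{\mathcal R}}+F_t^2.$$
Solving this quadratic inequality in $\sqrt{\bar{\mathcal R}}$ gives (12). ∎

## Appendix E. Supporting Analysis of the Warm-up Phase

*Proof of Proposition 5.* By (5), with probability at least $1-\delta$ we have $\|\hat\Theta^w-\Theta_*\|_F\le\epsilon_w$ at all times. Work on this event.

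Suppose the warm-up stops. The first half of (10) is then immediate. By (9), $\lambda\ge2a^2$ and $a\ge10^5\vartheta\bar\kappa^6\sqrt{nd}$. So in Lemma 7 we have $\phi=\vartheta\epsilon_w\le10^{-5}\bar\kappa^{-6}$ and $\theta\le6\phi\|P\|\le\frac14\kappa_w^{-4}$. Part (a), which needs no bound on $p$, gives
$$\kappa_*^2\le\kappa_w^2/(1-\theta)\le\kappa_w^2+\tfrac12\kappa_w^{-2}\le\bar\kappa^2.$$
Now $120p^2\phi\le1$, so part (b) gives $\kappa_w^2\le1.1\kappa_*^2$.

To see that it stops, let it run forever. Since $K_0$ is stabilizing, almost surely $\|z_t\|=O(\sqrt{\log t})$, and so $\log\det V^w=O(\log t)$. Lemma 9 applies with a constant $\nu_s>0$ for $s\ge2$ and with arbitrary $\delta'$. Hence $\lambda_{\min}(V^w)$ almost surely grows at least linearly, and $\epsilon_w=O(\sqrt{\log t/t})$.

By Lemma 7(b), $\kappa_w$ is eventually defined and bounded. The candidate $\lambda$ then grows at most polylogarithmically, so the stopping condition is eventually met. ∎

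## Appendix F. Relaxed Primal and Dual SDPs

This appendix supports Remark 2 and is not used in the proofs above. ACL's primal minimizes $\operatorname{diag}(Q,R)\bullet\Sigma$ subject to
$$\Sigma_{xx}\succeq\hat\Theta^\top\Sigma\hat\Theta+I-\mu(\Sigma\bullet V^{-1})I,\qquad\Sigma\succeq0,$$
and returns $K=\Sigma_{ux}\Sigma_{xx}^{-1}$. (They write $\Sigma\succ0$; any minimizer under that constraint is also one here.) The Lagrange dual maximizes $\operatorname{tr}P$ over $P\succeq0$ subject to
$$N(P):=\operatorname{diag}(Q-P,R)+\hat\Theta P\hat\Theta^\top-\mu\operatorname{tr}(P)V^{-1}\succeq0.$$
Its bonus can be $n$ times the bonus $\mu\|P\|V^{-1}$ that ACL analyze. This matters even for the zero plant.

**Proposition 11.** Let $A_*=0$, $B_*=0$, $Q=I$, $R=I$, $\vartheta=1$ and $n=2m$. Suppose that at a time $t\ge16m^4$ we have $\|\hat\Theta_t\|\le\frac12$ and $(V_t)_{xx}\succeq\frac t2I$, and that the primal has a minimizer with $\Sigma_{xx}$ invertible. Then $\sum_{s<t}\|u_s\|^2\ge\frac12m^3\sqrt t-m\lambda$.

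*Proof.* Drop the index $t$ from $V$ and $\mu$. The point $\Sigma=2I$ is strictly feasible, so there is a dual optimum $P$ with $N(P)\Sigma=0$. Hence $N(P)z=0$ for every $z=(x,Kx)$. Put $b=\mu\operatorname{tr}P$.

The $xx$ block of $N(P)\succeq0$ gives $\|P\|\le4/3$. The $uu$ block then gives $b(V_{uu})^{-1}\preceq b(V^{-1})_{uu}\preceq2I$. So $\operatorname{tr}V_{uu}\ge mb/2$, and it suffices to show $b\ge m^2\sqrt t$.

This is clear if $b\ge t/4$, so assume $b<t/4$. The kernel of $K-V_{ux}(V_{xx})^{-1}$ has dimension at least $m$. For $x$ in it and $z=(x,Kx)$, we have $\|z\|_{V^{-1}}^2=x^\top(V_{xx})^{-1}x\le2\|x\|^2/t$. Then $z^\top N(P)z=0$ gives $\|x\|_P^2\ge\frac12\|x\|^2$. Thus $\operatorname{tr}P\ge m/2$, while $\mu\ge\sqrt{ndt}\ge2m\sqrt t$. ∎

Now run the printed algorithm on this plant with $x_1=0$, $\Theta_0=0$, and fixed $\bar\kappa$, $\beta$ and small $\delta$. Let $m\to\infty$, let $T$ be a large fixed power of $m$, and put $T'=\lceil5(1+\beta)T\rceil$.

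Here $x_s=\omega_s$. With high probability, $\frac t2I\preceq(V_t)_{xx}\preceq2tI$ throughout $[T,T']$, which forces an update in that interval, and $\mathcal R(T')=\sum_{s\le T'}\|u_s\|^2+O(\sqrt{nT})$.

If (3) held at $T'$, then $r_t=O(m^2\log m)$ on the interval, whereas $\lambda\gtrsim m^3$. So (5) would give $\|\hat\Theta_t\|\le\frac12$. By Proposition 11, either the gain is undefined at the update or $\mathcal R(T')\gtrsim m^3\sqrt T$. The latter exceeds the bound $m^{5/2}\sqrt T\log^2T$ given by (3).

## References

- Y. Abbasi-Yadkori, D. Pál and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.
- Y. Abbasi-Yadkori and C. Szepesvári. Regret bounds for the adaptive control of linear quadratic systems. *COLT*, 2011.
- J. Abbaszadeh Chekan and C. Langbort. Any-time regret-guaranteed algorithm for control of linear quadratic systems. arXiv:2406.07746, 2024.
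- M. Abeille and A. Lazaric. Efficient optimistic exploration in linear-quadratic regulators via Lagrangian relaxation. *ICML*, 2020.
- M. Bartos, B. D. Lee, L. Treven, A. Krause, F. Dörfler and M. N. Zeilinger. Optimistic online LQR via intrinsic rewards. arXiv:2603.28938, 2026.
- A. Cohen, T. Koren and Y. Mansour. Learning linear-quadratic regulators efficiently with only $\sqrt T$ regret. *ICML*, 2019.
- V. H. de la Peña, T. L. Lai and Q.-M. Shao. *Self-Normalized Processes*. Springer, 2009.
- J. P. Hespanha and A. S. Morse. Stability of switched systems with average dwell-time. *IEEE CDC*, 1999.
- Y. Jedra and A. Proutiere. Minimal expected regret in linear quadratic control. *AISTATS*, 2022.
- P. Lancaster and L. Rodman. *Algebraic Riccati Equations*. Oxford University Press, 1995.
- J. Mourtada. Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices. arXiv:1912.10754, 2019.
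- R. I. Oliveira. The lower tail of random quadratic forms, with applications to ordinary least squares and restricted eigenvalue properties. arXiv:1312.2903, 2013.
- M. Simchowitz and D. Foster. Naive exploration is optimal for online LQR. *ICML*, 2020.
- S. Tu, R. Frostig and M. Soltanolkotabi. Learning from many trajectories. arXiv:2203.17193, 2022.
- I. Ziemann. A note on the smallest eigenvalue of the empirical covariance of causal Gaussian processes. arXiv:2212.09508, 2022.
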